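\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\begin{frontmatter}
\title{A short convergence proof for a tensor train method in nonlinear filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
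In this paper, we give a short proof of the $L^1$ error estimate of Li, Wang, Yau and Zhang for their tensor train solver of the pathwise robust Duncan-Mortensen-Zakai equation. The setting is theirs: a cube with zero boundary values, unit noise, smooth time-independent drift and observation functions, robust coefficients that are H\"older continuous in time, an explicit scheme under its stability condition, and bounded second-order interpolation. In the variables of the robust equation the observation updates cancel, and the finite difference algorithm becomes a product of nonnegative matrices whose column sums are easy to bound. We insert a mollification of the exact solution into this product. One stability and consistency argument then replaces both the Yau-Yau approximation theorem and the interval-by-interval finite difference analysis. For a Lipschitz initial density vanishing on the boundary, we recover the estimate with its explicit constants and assume no smoothness of the solution. The factor in front of the finite difference term is polynomial, instead of exponential, in the number of observations.
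\end{abstract}
\end{frontmatter}

\section{Introduction}
\noindent
The aim of nonlinear filtering (NLF) is to estimate a hidden state from noisy measurements. We work with the model
\begin{align}\label{model}
\begin{cases}
d\bx_t=\ff(\bx_t)dt+d\mathbf{v}_t,\\
d\by_t=\bh(\bx_t)dt+d\mathbf{w}_t,
\end{cases}
\end{align}
where $\bx_t\in\R^d$ is the state, $\by_t\in\R^m$ is the observation, and $\mathbf{v}_t$, $\mathbf{w}_t$ are independent standard Brownian motions.

The unnormalized conditional density of $\bx_t$ solves the Duncan-Mortensen-Zakai (DMZ) equation \cite{Zakai}. An exponential change of unknown turns it into a parabolic equation for each observation path, the pathwise robust DMZ equation \cite{Clark}. Yau and Yau \cite{YauYau} freeze the path between observation times, which leaves only a forward Kolmogorov equation (FKE) with fixed coefficients to solve. Their Theorem C bounds the resulting $L^1$ error. Its proof combines energy estimates with a lemma on differentiating integrals over the moving set where the error is positive; see also \cite{LuoYau}. Estimates in expectation are given in \cite{SunChenYau}.

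Li, Wang, Yau and Zhang \cite{LWYZ} solve the FKE by a finite difference (FD) scheme stored in the quantized tensor train (QTT) format. Their main theorem bounds the $L^1$ distance from the computed solution to the solution of the robust equation. The proof quotes Theorem C, estimates the FD error on each observation interval, carries that error through the updates by a second recursion, and adds the QTT error. It takes for granted that the frozen solutions have four bounded space derivatives. Meng, Wang, Yau and Zhang \cite{MWYZ} follow the same FD analysis and develop weighted Sobolev estimates of all orders to support it. The recent paper \cite{MYZ} treats a different scheme, for correlated noise and in mean square, and assumes four bounded derivatives.

In this paper, we compare the scheme directly with the exact solution, on the whole time interval at once. After conjugation by the exponential weight, the updates disappear, and stability in the discrete $L^1$ norm is a bound on column sums. Freezing the path is then just one term of the truncation error. Mollifying the solution produces an error of the same kind, since both operations evaluate the coefficients at a nearby point. Thus we need neither Theorem C, nor the second recursion, nor any regularity beyond $H^1$. Under the assumptions listed in Section \ref{sec:asm}, we obtain the estimate of \cite{LWYZ} with its explicit constants (Theorem \ref{thm:main}).

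The individual tools are known. Conjugated Markov chain matrices appear in the robust filters of Clark \cite{Clark} and Kushner \cite{Kushner}. The pattern of stability and consistency is that of Lax and Richtmyer \cite{Lax}. The mollifier commutator goes back to Friedrichs \cite{Friedrichs}, and inserting a mollified solution into a monotone scheme is familiar from the work of Krylov \cite{Krylov}. Lemma \ref{lem:energy} is a standard energy estimate of the kind used in \cite{YauYau}, and the recursion for the QTT error is taken from \cite{LWYZ}. Both are proved below.

Section 2 recalls the robust equation, and Section 3 describes the algorithm. The proof occupies Section 4, and Section 5 concludes.

\section{Some basic facts on the robust DMZ equation}
\noindent
Let $\Omega=(-a,a)^d$ and fix a path $\by_t$, $0\le t\le T$. Put $K_t=\bh^T\by_t$ and
\[
\cA\psi=\tfrac12\Delta\psi-\dv(\ff\psi)-\tfrac12|\bh|^2\psi .
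\]
By the product rule,
\begin{align}\label{conj}
L_t:=e^{-K_t}\cA\, e^{K_t}=\tfrac12\Delta+\bF_t\cdot\nabla+J_t,
\end{align}
where $\bF_t=-\ff+\nabla K_t$ and $J_t=-\dv\ff-\frac12|\bh|^2+\frac12\Delta K_t-\ff\cdot\nabla K_t+\frac12|\nabla K_t|^2$. A subscript $t$ never denotes a derivative. The robust DMZ equation on $\Omega$ is
\begin{align}\label{dmz}
\partial_tu=L_tu,\qquad u(0)=\sigma_0,\qquad u|_{\partial\Omega}=0 .
\end{align}
For bounded measurable coefficients and $\sigma_0\in L^2$, it has a unique weak solution in $L^2(0,T;H^1_0)\cap H^1(0,T;H^{-1})$; see \cite[Section 7.1]{Evans}. We denote this solution by $u$.

The observation times are $t_j=j\Delta T$, $0\le j\le N_t$, with $\Delta T=T/N_t$. Let $\bar t$ be the last observation time not exceeding $t$. The frozen solution $\bar u$ solves \eqref{dmz} for the step path $\by_{\bar t}$. By \eqref{conj}, the function $\widetilde u_j=e^{K_{t_{j-1}}}\bar u$ solves the FKE $\partial_t\widetilde u_j=\cA\widetilde u_j$ on $[t_{j-1},t_j]$. This motivates the algorithm.

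\section{The FD scheme and the QTT algorithm}
\noindent
Divide $\Omega$ into equal cubes of side $h$. Grid functions are zero at the boundary nodes, and matrices act on the values at the interior nodes. We write $\|W\|_h=h^d\sum_{\bx}|W(\bx)|$ for the discrete $L^1$ norm, and $\|\cdot\|_2$ for the Euclidean norm and its operator norm. Let $\Delta_h$ be the $(2d+1)$-point Laplacian and $D_i$ the central difference in $x_i$. The operator $\cA$ is discretized by
\begin{align}\label{A}
\bA W=\tfrac12\Delta_hW-\sum_{i=1}^dD_i(f_iW)-\tfrac12|\bh|^2W .
\end{align}
The analysis in \cite{LWYZ} has $f_iD_iW+(D_if_i)W$ in place of $D_i(f_iW)$. Our proof covers this variant too.

Choose a time step $\tau$ dividing $\Delta T$. The propagator $\bP=(\bI+\tau\bA)^{\Delta T/\tau}$ is computed offline. The observations enter online through the diagonal matrices $\bE_j=\exp(K_{t_{j-1}}-K_{t_{j-2}})$, where $K_{t_{-1}}:=0$. Let $U_0$ be the restriction of $\sigma_0$ to the grid. The FD and QTT solutions are
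\begin{align}\label{alg}
U_j=\bP\bE_jU_{j-1},\qquad \widehat U_j=\widehat\bP_j\widehat\bE_j\widehat U_{j-1},\qquad j=1,\dots,N_t,
\end{align}
where hats denote QTT approximations. In the notation of \cite{LWYZ}, $U_j$ is $U_{\mathbf{l},j}^{\Delta T/\tau}$ and $\bE_jU_{j-1}$ is $U^0_{\mathbf{l},j}$. The output is $e^{-K_{t_{N_t-1}}}\cI\widehat U_{N_t}$, where $\cI$ is a linear interpolation operator.

Only the accuracy of the tensor format matters here, so $\widehat\bP_j$ and $\widehat\bE_j$ may be any matrices close to $\bP$ and $\bE_j$. A TT-rounding \cite{Oseledets} of relative error $\epsilon$ acts on the rounded vector as a matrix within $\epsilon$ of $\bI$. We regard such roundings as included in $\widehat\bP_j$ and $\widehat\bE_j$.

\section{Convergence analysis}
\subsection{Some assumptions and an energy estimate}\label{sec:asm}
\noindent
We keep the names of the constants in \cite{LWYZ}. The bounds $C_f,C_h,L_f,c_2,c_3,c_4$ are taken positive, and $0<\alpha\le1$.
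\begin{description}
\item[{[Asm.1]}] The functions $\ff,\bh$ are smooth on $\overline\Omega$, with $|f_i|\le C_f$, $|\nabla f_i|\le L_f$ and $|h_i|\le C_h$. The density $\sigma_0$ is Lipschitz, vanishes on $\partial\Omega$, and has mass at most $1$.
\item[{[Asm.2]}] The path $\by_t$ is bounded and measurable. On $\Omega$ we have $|2K_{t_j}|\le c_2$ for all $j$, and $|\dv\bF_t|+2|J_t|+|\bF_t|\le c_3$ for all $t$.
\item[{[Asm.3]}] The steps satisfy $h<1/C_f$ and $\tau<\big(\frac d{h^2}+dL_f+\frac m2C_h^2\big)^{-1}$. In particular $\tau<h^2$.
\item[{[Asm.4]}] On $\Omega$ we have $|\bF_t-\bF_s|+|J_t-J_s|\le c_4|t-s|^\alpha$ for all $s,t$.
\item[{[Asm.5]}] With $c_6=\|\bP\|_2$, the QTT approximations satisfy
\[
\|\widehat U_0-U_0\|_2\le\epsilon_1\|U_0\|_2,\qquad
\|\widehat\bE_j-\bE_j\|_2\le\epsilon_1e^{c_2},\qquad
\|\widehat\bP_j-\bP\|_2\le\epsilon_2c_6 .
\]
\item[{[Asm.6]}] The interpolation is bounded and of second order: $\|\cI W\|_{L^1}\le C_\cI\|W\|_h$, and $\|\cI\psi-\psi\|_{L^1}\le C_\cI h^2\|\psi\|_{C^2}$ when $\psi$ vanishes on $\partial\Omega$.
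\end{description}
These are the conditions of \cite[Section 5]{LWYZ}, where $m=d$, with the tacit ones written out. The constants $c_3,c_4$ and the smoothness of the coefficients come from the statement of Theorem C there. The Taylor expansions there require more of $\sigma_0$ than Asm.1 does, and Asm.5 lists the inequalities through which $\epsilon_1,\epsilon_2$ are used. The two properties of $\cI$ are invoked there without a definition of the operator norm. In the form Asm.6, they hold for the usual piecewise polynomial and spline interpolants of fixed degree.

Below, $C$ may depend on $\Omega$, $T$, $\ff$, $\bh$, $\sigma_0$, $\sup|\by_t|$, $\alpha$, $C_\cI$ and the six bounds named above. It does not depend on $N_t,\tau,h,\epsilon_1,\epsilon_2$, or on the radius $\delta$ introduced later. As in \cite{LWYZ}, set $c_7=(1+\epsilon_1)(1+\epsilon_2)c_6e^{c_2}$ and $c_5=c_4\kappa$, where
\[
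\kappa=e^{c_3T}+|\Omega|^{1/2}e^{c_3^2T}\big(2c_3^2T\|\sigma_0\|_{L^2}^2+\|\nabla\sigma_0\|_{L^2}^2\big)^{1/2}.
\]

\begin{lemma}\label{lem:energy}
Under Asm.1 and Asm.2, the function $w=|u|+|\nabla u|$ satisfies $\|w(t)\|_{L^1}\le\kappa e^{c_3t}$ and $\|w(t)\|_{L^2}\le C$ for $0\le t\le T$.
\end{lemma}
\begin{proof}
Let $\phi(s)$ be $s^2$ or $\sqrt{s^2+\gamma^2}-\gamma$ with $\gamma>0$. Both are convex and satisfy $0\le s\phi'(s)\le2\phi(s)$. Testing \eqref{dmz} with $\phi'(u)$ gives
\[
\frac d{dt}\int_\Omega\phi(u)=\int_\Omega\Big(-\tfrac12\phi''(u)|\nabla u|^2-\phi(u)\dv\bF_t+J_tu\phi'(u)\Big)\le c_3\int_\Omega\phi(u).
\]
Hence $\|u(t)\|_{L^2}^2\le e^{c_3t}\|\sigma_0\|_{L^2}^2$ and, letting $\gamma\to0$, $\|u(t)\|_{L^1}\le e^{c_3t}$.

Put $g=\bF_t\cdot\nabla u+J_tu$, so that $g^2\le c_3^2(|\nabla u|^2+u^2)$. Expand $u$ and $g$ in the orthonormal sine basis of $\Omega$, and let $\lambda_k$ be the eigenvalues of $-\Delta$. Then $u_k'=-\frac12\lambda_ku_k+g_k$, so
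\[
(\lambda_ku_k^2)'=g_k^2-(\lambda_ku_k-g_k)^2\le g_k^2 .
\]
Integrate in time, sum over $k$, and apply Gr\"onwall's inequality:
\[
\|\nabla u(t)\|_{L^2}^2\le e^{c_3^2t}\big(\|\nabla\sigma_0\|_{L^2}^2+c_3^2te^{c_3t}\|\sigma_0\|_{L^2}^2\big).
\]
Both claims follow, since $\|\nabla u\|_{L^1}\le|\Omega|^{1/2}\|\nabla u\|_{L^2}$.
\end{proof}

\subsection{Convergence analysis for the FD scheme in the robust variables}
\noindent
Put $V_j=e^{-K_{t_{j-1}}}U_j$. The updates in \eqref{alg} cancel, and we are left with
\begin{align}\label{V}
V_0=U_0,\qquad V_j=\bB_{t_{j-1}}^{\Delta T/\tau}V_{j-1},\qquad\text{where }\ \bB_t=e^{-K_t}(\bI+\tau\bA)e^{K_t}.
\end{align}
This is a single explicit scheme on $[0,T]$, whose step from $s$ to $s+\tau$ is $\bB_{\bar s}$. The next lemma compares it with an arbitrary smooth function.

\begin{lemma}\label{lem:compare}
Suppose Asm.1--Asm.3 hold. Let $v$ be Lipschitz in $t$ and vanish on $\partial\Omega$, with $\|v\|_{C^4(\overline\Omega)}\le M$ for all $t$ and $\|\partial_tv\|_{C^2(\overline\Omega)}\le M$ for almost all $t$. Put $r=\partial_tv-L_{\bar t}\,v$. Then
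\begin{align}\label{compare}
\|v(T)-V_{N_t}\|_h\le\int_0^Te^{c_3(T-t)}\|r(t)\|_{L^1}dt+C\|v(0)-\sigma_0\|_{L^\infty}+CMh^2 .
\end{align}
\end{lemma}
\begin{proof}
\emph{Stability.} The entries of $\bI+\tau\bA$ joining neighboring nodes have the form $\frac\tau{2h^2}(1\pm hf_i)$. The diagonal entries are at least $1-\tau(\frac d{h^2}+dL_f+\frac m2C_h^2)$. By Asm.3, $\bB_t$ is therefore nonnegative, and its $\|\cdot\|_h$ operator norm is its largest column sum. For $\psi=e^{-K_t}$ we have
\[
\bA^T\psi\le\tfrac12\Delta_h\psi+\sum_if_iD_i\psi-\tfrac12|\bh|^2\psi=\cA^*\psi+O(h^2),
\]
where $\cA^*$ is the formal adjoint. The inequality holds because $\bA^T$ omits the terms at boundary nodes, which are nonnegative. For the variant of \eqref{A}, $f_iD_i\psi$ becomes $D_i(f_i\psi)-(D_if_i)\psi$, with the same result. By \eqref{conj}, $e^{K_t}\cA^*e^{-K_t}=L_t^*1=J_t-\dv\bF_t\le c_3$. Thus the column sums satisfy
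\begin{align}\label{stab}
\bB_t^T\mathbf{1}=1+\tau e^{K_t}\bA^T\psi\le1+\tau(c_3+Ch^2).
\end{align}

\emph{Consistency.} For $s=0,\tau,\dots,T-\tau$, the defect of $v$ at the interior nodes is
\[
v(s+\tau)-\bB_{\bar s}v(s)=\int_s^{s+\tau}\!r\,dt+\int_s^{s+\tau}\!L_{\bar s}\big(v(t)-v(s)\big)dt+\tau e^{-K_{\bar s}}(\cA-\bA)e^{K_{\bar s}}v(s).
\]
The second term is $O(M\tau^2)$. The third is $O(M\tau h^2)$ by Taylor's formula, since $v$ vanishes on $\partial\Omega$. The value of $r$ at a node differs by $O(Mh^2)$ from its mean over the cube of side $h$ centered there, and these cubes are disjoint subsets of $\Omega$. As $\tau<h^2$, we get
\begin{align}\label{cons}
\|v(s+\tau)-\bB_{\bar s}v(s)\|_h\le\int_s^{s+\tau}\big(\|r(t)\|_{L^1}+CMh^2\big)dt .
\end{align}

The final error is the sum of the initial error and these defects, each propagated to time $T$. By \eqref{stab}, the steps after time $t$ multiply the norm by at most $e^{(c_3+Ch^2)(T-t)}\le e^{c_3(T-t)}+Ch^2$. Since $\|r\|_{L^1}\le CM$, summing \eqref{cons} gives \eqref{compare}.
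\end{proof}

We apply this to a mollification of $u$. For $0<\delta\le a$, write
\[
\eta=\sqrt\delta+\delta^{-d-4}h^2,\qquad
\omega(t)=\sup_\Omega\big(|\bF_t-\bF_{\bar t}|+|J_t-J_{\bar t}|\big).
\]

\begin{lemma}\label{lem:mollify}
Under Asm.1--Asm.3, there is $z\in C^2(\overline\Omega)$, vanishing on $\partial\Omega$, such that
\[
\|u(T)-z\|_{L^1}+h^2\|z\|_{C^2}\le C\eta,\qquad
\|z-V_{N_t}\|_h\le\kappa e^{c_3T}\int_0^T\omega\,dt+C\eta .
\]
\end{lemma}
\begin{proof}
Extend $u$ and $g$ to $\R^d$ by their sine series, that is, by odd reflection in the faces of $\Omega$. Then $\partial_tu=\frac12\Delta u+g$ on $\R^d$ in the sense of distributions, $w=|u|+|\nabla u|$ is even across the faces, and $|g|\le c_3w$. Let $\rho\ge0$ be a standard radial mollifier of radius $\delta$, and put $v=\rho*u$ and $z=v(T)$.

The function $v$ is odd across the faces, so it vanishes on $\partial\Omega$. It satisfies $\partial_tv=\frac12\Delta v+\rho*g$. Putting all space derivatives on $\rho$ and using Lemma \ref{lem:energy}, we may take $M=C\delta^{-d-4}$. Moreover $\|u(T)-z\|_{L^1}\le C\delta\|\nabla u(T)\|_{L^1}\le C\delta$. This proves the first claim.

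At a point $\bx\in\Omega$ farther than $\delta$ from $\partial\Omega$, the residual is
\[
r(\bx,t)=\int\rho(\bx-\xi)\Big[\big(\bF_t(\xi)-\bF_{\bar t}(\bx)\big)\cdot\nabla u(\xi,t)+\big(J_t(\xi)-J_{\bar t}(\bx)\big)u(\xi,t)\Big]d\xi .
\]
Hence $|r|\le(\omega(t)+C\delta)\,\rho*w$ there. On the remaining layer, whose volume is at most $C\delta$, we have $|r|\le2c_3\,\rho*w$. Young's inequality on a period cell, which consists of $2^d$ mirror images of $\Omega$, gives $\|\rho*w\|_{L^p(\Omega)}\le\|w\|_{L^p(\Omega)}$. By the Cauchy-Schwarz inequality on the layer and Lemma \ref{lem:energy},
\[
\|r(t)\|_{L^1}\le\kappa e^{c_3t}\omega(t)+C\sqrt\delta .
\]
Finally, $\|v(0)-\sigma_0\|_{L^\infty}\le C\delta$, because the extension of $\sigma_0$ is Lipschitz. The second claim now follows from \eqref{compare}.
\end{proof}

\subsection{Convergence analysis for the QTT solution}
\noindent
To state the main result, we abbreviate
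\begin{align*}
\mathrm{Err}&=\big\|u(T)-e^{-K_{t_{N_t-1}}}\cI\widehat U_{N_t}\big\|_{L^1},\qquad
\cE=\frac{c_5}{\alpha+1}\frac{T^{\alpha+1}e^{c_3T}}{N_t^\alpha},\qquad C_0=C_\cI|\Omega|,\\
\cR&=c_7^{N_t}\epsilon_1\|U_0\|_2+\sum_{j=1}^{N_t}c_7^{N_t-j}\Big((1+\epsilon_2)\epsilon_1c_6e^{c_2}\|U_{j-1}\|_2+\epsilon_2c_6\|\bE_jU_{j-1}\|_2\Big).
\end{align*}

\begin{theorem}\label{thm:main}
Suppose Asm.1--Asm.6 hold. Then
\begin{align}\label{poly}
\mathrm{Err}\le2\cE+CN_t^{2\alpha(d+4)}h^2+C_0e^{c_2}\cR .
\end{align}
In particular, the estimate of the main theorem of \cite{LWYZ} holds:
\begin{align}\label{source}
\mathrm{Err}\le{}&\frac{2c_5}{\alpha+1}\frac{T^{\alpha+1}e^{c_3T}}{N_t^\alpha}\nonumber\\
&+C_0e^{c_2}\Big(\frac{Ce^{c_2N_t+TdL_f}}{dL_f(e^{c_2+\Delta TdL_f}-1)}(\tau+h^2)+h^2\|\Delta\widetilde u_{N_t}(T)\|_{L^2}\Big)+C_0e^{c_2}\cR .
\end{align}
Moreover, $\mathrm{Err}\to0$ whenever $N_t\to\infty$, $h\to0$ and $\cR\to0$, with no relation required between $N_t$ and $h$.
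\end{theorem}
\begin{proof}
\emph{Interpolation.} Write $K=K_{t_{N_t-1}}$. Let $\Lambda\le C_\cI e^{c_2}$ be the norm of $W\mapsto e^{-K}\cI(e^KW)$ from $\|\cdot\|_h$ to $L^1$. With $z$ from Lemma \ref{lem:mollify},
\[
u(T)-e^{-K}\cI U_{N_t}=\big(u(T)-z\big)+e^{-K}\big(e^Kz-\cI(e^Kz)\big)+e^{-K}\cI\big(e^K(z-V_{N_t})\big).
\]
That lemma and Asm.6 give
\begin{align}\label{key}
\|u(T)-e^{-K}\cI U_{N_t}\|_{L^1}\le\Lambda\,\kappa e^{c_3T}\int_0^T\omega\,dt+C\eta .
\end{align}
By Asm.4, $\omega(t)\le c_4(t-\bar t)^\alpha$, so $\kappa e^{c_3T}\int_0^T\omega\,dt\le\cE$.

It remains to remove the factor $\Lambda$. For multilinear interpolation $\cI_1$ we have $\Lambda\le1+Ch^2$, because each hat function is nonnegative, has integral $h^d$, and is symmetric about its node. For any other $\cI$, note that \eqref{key} did not use Asm.4. It therefore applies to the step path $\by_{\bar t}$, which has the same $U_{N_t}$ and has $\omega=0$. Thus $e^{-K}\cI U_{N_t}$ and $e^{-K}\cI_1U_{N_t}$ lie within $C\eta$ of the same function. Consequently, for every $\cI$,
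\[
\|u(T)-e^{-K}\cI U_{N_t}\|_{L^1}\le\cE+C\eta .
\]

\emph{QTT error.} By \eqref{alg},
\[
\widehat U_j-U_j=\widehat\bP_j\widehat\bE_j(\widehat U_{j-1}-U_{j-1})+\widehat\bP_j(\widehat\bE_j-\bE_j)U_{j-1}+(\widehat\bP_j-\bP)\bE_jU_{j-1}.
\]
Since $\|\bE_j\|_2\le e^{c_2}$, Asm.5 gives $\|\widehat\bP_j\widehat\bE_j\|_2\le c_7$, and iteration yields $\|\widehat U_{N_t}-U_{N_t}\|_2\le\cR$. As $\|W\|_h\le|\Omega|\,\|W\|_2$, we conclude that
\begin{align}\label{free}
\mathrm{Err}\le\cE+C\big(\sqrt\delta+\delta^{-d-4}h^2\big)+C_0e^{c_2}\cR\qquad\text{for all }0<\delta\le a .
\end{align}

\emph{Choice of $\delta$.} Convergence follows by passing to the limit in \eqref{free} with $\delta$ fixed, and then letting $\delta\to0$. For \eqref{poly}, take $\sqrt\delta=\theta N_t^{-\alpha}$. Here $\theta>0$ is independent of $N_t$ and so small that $\delta\le a$ and $C\sqrt\delta\le\cE$. Finally, \eqref{poly} implies \eqref{source}, because $c_2>0$ and $\Delta T\le T$ give
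\[
N_t^{2\alpha(d+4)}\le Ce^{c_2(N_t-1)}\le\frac{Ce^{c_2N_t+TdL_f}}{e^{c_2+\Delta TdL_f}-1}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:smooth}
In \eqref{poly}, the term $2\cE$ absorbs the mollification error. Without further smoothness, we do not claim that the FD error alone is $O(h^2)$. If $\bar u$ has four bounded space derivatives, as supposed in \cite{LWYZ}, this also follows at once. The choice $v=\bar u$ in Lemma \ref{lem:compare} has $r=0$, so $\|\bar u(T)-V_{N_t}\|_h\le CMh^2$. Under that hypothesis the degenerate case $c_4=0$ is covered as well, since then $u=\bar u$.
\end{remark}

\begin{remark}
We mollify because the hypothesis of Remark \ref{rem:smooth} is very restrictive. Suppose $\bar u$ is $C^2$ in space and $C^1$ in time up to the boundary, on both closed intervals adjacent to $t_j$. Then $L_{t_{j-1}}\bar u(t_j)=L_{t_j}\bar u(t_j)=0$ on $\partial\Omega$. Subtracting gives $\partial_n(K_{t_j}-K_{t_{j-1}})\,\partial_n\bar u(t_j)=0$ on each face. If $\sigma_0\not\equiv0$, Hopf's lemma shows that the second factor is nonzero inside the faces. For the linear sensor $\bh(\bx)=\bx$, this already forces $\by_{t_j}=\by_{t_{j-1}}$.
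\end{remark}

\section{Conclusions}
\noindent
We have derived the error estimate of \cite{LWYZ}, under Asm.1--Asm.6, from one comparison between the conjugated FD scheme and the mollified exact solution. The only information needed about the solution is the first-order bound of Lemma \ref{lem:energy}. The FD term now grows polynomially in $N_t$, with an exponent that we have not tried to optimize. The QTT term $\cR$ is unchanged from \cite{LWYZ} and may still grow exponentially in $N_t$ for fixed $\epsilon_1$ and $\epsilon_2$.

\end{document}
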